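\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\spn}{span}

\title{Two perpendiculars: A short proof of the\\
near-optimality of SubApSnap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-dependent linear systems $A(p)x(p)=b(p)$ can be solved cheaply by
minimising a few entries of the residual over a snapshot subspace. This is the
SubApSnap algorithm of Jones and Nakatsukasa, whose main theorem bounds the
accuracy lost when rows chosen at one parameter value are reused at another.
We give a short, self-contained proof of that theorem. It projects a single
vector onto two lines in succession, and uses only the normal equations,
Pythagoras' theorem and the triangle inequality. No oblique projector or matrix
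perturbation theorem is involved. The same argument lowers the constant in the
theorem from $3$ to $1$ and allows weighted subsampling. A $2\times2$ example
shows that the constant $1$ is the best possible.
\end{abstract}

\section{Introduction}
Linear systems often come in families
\[
A(p)x(p)=b(p),\qquad A(p)\in\mathbb{R}^{n\times n},\quad p\in\Omega,
\]
whose solutions lie near a subspace of dimension $r\ll n$. The SubApSnap
algorithm of Jones and Nakatsukasa~\cite{JN} builds such a subspace from a few
solutions, called snapshots. Let $Q_X\in\mathbb{R}^{n\times r}$ be an
orthonormal basis for it, and put $B(p)=A(p)Q_X$. At a new parameter $p_*$,
consider
\begin{equation}\label{eq:LS}
\min_{c}\|B(p_*)c-b(p_*)\|_2
\qquad\mbox{and}\qquad
\min_{\hat c}\|S(B(p_*)\hat c-b(p_*))\|_2 ,
\end{equation}
where the subsampling matrix $S$ consists of $s\geq r$ distinct rows of $I_n$.
The first problem gives the smallest residual that the subspace allows.
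SubApSnap solves the second, which involves just $s$ rows of $A(p_*)$.

The rows are chosen before $p_*$ is seen, so one wants to compare the two
residuals using quantities available at a reference parameter $p_0$. Let
$U(p_0)$ be an orthonormal basis for the range of $B(p_0)$, suppose that
$\|A(p_*)-A(p_0)\|_2\leq\delta$, and set
\begin{equation}\label{eq:def}
\alpha=\smin(SU(p_0)),\qquad \epsilon=\frac{\delta}{\smin(B(p_0))}.
\end{equation}
(In~\cite{JN} the basis is the polar factor of $B(p_0)$; all orthonormal bases
give the same $\alpha$.) The main theorem of Jones and
Nakatsukasa~\cite[Thm.~5.2]{JN} states that
\begin{equation}\label{eq:JN}
\frac{\|B(p_*)\hat c-b(p_*)\|_2}{\|B(p_*)c-b(p_*)\|_2}
\leq\frac{1}{\alpha-3\epsilon}
\qquad\mbox{whenever }\alpha>3\epsilon .
\end{equation}

This note proves~\eqref{eq:JN} from first principles, with $\epsilon$ in place
of $3\epsilon$. Two observations drive the proof. The first is that the two
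residuals are a leg and the hypotenuse of a \emph{right triangle}, so their
ratio is the sine of an angle between two lines. The second is that this sine
can be bounded by following the \emph{single vector} $B(p_0)(\hat c-c)$ as it
is projected onto one line and then the other.

\section{Existing analyses}\label{sec:existing}
The proof of~\eqref{eq:JN} in~\cite{JN} has three stages. First, the residual
ratio is bounded by $1/\smin(SU(p_*))$, where $U(p_*)$ is the polar factor of
$B(p_*)$~\cite[Lem.~5.1]{JN}. This is the bound familiar from DEIM~\cite{CS}.
It is derived by expressing the subsampled solution through an oblique
projector $P$ and invoking the identity $\|I-P\|_2=\|P\|_2$~\cite{Szyld}.
Second, Li's perturbation theorem for the polar factor~\cite{Li} gives
$\|U(p_*)-U(p_0)\|_2\leq3\epsilon$. Third, Weyl's inequality turns this into a
lower bound on $\smin(SU(p_*))$.

We are not aware of a later proof. The algorithm is presented in the
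survey~\cite{EKN}. Its extension to eigenvalue problems~\cite[\S~3.2]{HN}
reuses the first stage, and does not need the others because the coefficient
matrix there is independent of $p$.

The ideas closest to ours come from two sources. One is the literature on
$\|I-P\|_2=\|P\|_2$. That identity reduces to a fact about two lines in a plane,
as in Xu and Zikatanov~\cite{XZ} and other proofs collected by
Szyld~\cite{Szyld}. Our second perpendicular rests on the same fact: the sine of
the angle between two lines can be measured from either line.
Carstensen~\cite{Car} has already obtained the sharp near-optimality constant
for Petrov--Galerkin methods without applying the identity.

The other source is the perturbation theory of subspaces. Our first
perpendicular is a one-vector form of the classical bound on the angle between
the ranges of two nearby matrices; see Wedin~\cite{Wedin} and Drineas and
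Ipsen~\cite[Thm.~2.1]{DI}. The effect of such an angle on index selection is
studied by Saibaba~\cite[\S~4]{Sai} and by Armstrong, Buzali and
Damle~\cite[\S~6]{ABD}. Indeed, one could also reach the constant $1$ by
combining three results: the DEIM bound, the angle bound, and the triangle
inequality for largest principal angles. Our contribution is a single direct
argument that requires none of the three.

{\it Notation}.
We write $\|\cdot\|_2$ for the Euclidean and spectral norms,
$\smin(M)=\min_{\|y\|_2=1}\|My\|_2$, and $y\perp z$ when $y^Tz=0$. Matrices are
real; the proof applies to complex ones with conjugate transposes.

\section{Near-optimality: a direct proof}
Throughout, $B(p_0)$ has full column rank, which is needed for $\epsilon$ to be
defined. We make no rank assumption at $p_*$. The only property of subsampling
that we use is that $S$ does not lengthen vectors.

\subsection{Near-optimality: one reference parameter}

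\begin{theorem}\label{thm:main}
Let $B(p)=A(p)Q_X$, where $Q_X\in\mathbb{R}^{n\times r}$ has orthonormal
columns, and let $S\in\mathbb{R}^{s\times n}$ satisfy $\|S\|_2\leq1$. Suppose
that $B(p_0)$ has rank $r$ and $\|A(p_*)-A(p_0)\|_2\leq\delta$, and define
$\alpha,\epsilon$ by~\eqref{eq:def}. Then any minimisers $c,\hat c$
in~\eqref{eq:LS} satisfy
\begin{equation}\label{eq:main}
(\alpha-\epsilon)\,\|B(p_*)\hat c-b(p_*)\|_2\leq\|B(p_*)c-b(p_*)\|_2 .
\end{equation}
\end{theorem}

{\sc proof}.
Denote the residuals by $e=B(p_*)c-b(p_*)$ and $\hat e=B(p_*)\hat c-b(p_*)$, and
put $v=\hat c-c$ and $d=\hat e-e=B(p_*)v$. If $d=0$, then~\eqref{eq:main} holds
because $\alpha\leq1$, so assume $d\neq0$. As $d$ lies in the range of
$B(p_*)$, the normal equations for~\eqref{eq:LS} give
\[
e\perp d,\qquad S\hat e\perp Sd .
\]
By the first relation, $\hat e=d+e$ is the hypotenuse of a right triangle. Hence
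$\hat e\neq0$, and the angle $\theta$ between $d$ and $\hat e$ has
$\sin\theta=\|e\|_2/\|\hat e\|_2$.

Let $u=B(p_0)v$, which is nonzero since $v\neq0$. Let $w$ be the orthogonal
projection of $u$ onto $\spn(d)$, and let $z$ be the orthogonal projection of
$w$ onto $\spn(\hat e)$. Since $w$ is the point of $\spn(d)$ nearest to $u$,
and $u-d=(A(p_0)-A(p_*))Q_Xv$, the two perpendiculars have lengths
\begin{align}
\|u-w\|_2&\leq\|u-d\|_2\leq\delta\|v\|_2\leq\epsilon\|u\|_2,
\label{eq:first}\\
\|w-z\|_2&=\|w\|_2\sin\theta\leq\|u\|_2\sin\theta.
\label{eq:second}
\end{align}
The second relation gives $Sw\perp Sz$, so $\|Sw\|_2\leq\|S(w-z)\|_2$ by
Pythagoras' theorem. As $u$ lies in the range of $U(p_0)$ and $\|S\|_2\leq1$,
\[
\alpha\|u\|_2\leq\|Su\|_2
\leq\|S(u-w)\|_2+\|Sw\|_2
\leq\|u-w\|_2+\|w-z\|_2
\leq(\epsilon+\sin\theta)\|u\|_2 .
\]
Thus $\sin\theta\geq\alpha-\epsilon$, which is~\eqref{eq:main}.
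\hfill$\square$

\paragraph{Remarks on Theorem~\ref{thm:main}.}
A subsampling matrix has $\|S\|_2=1$. Its residual ratio is therefore at most
$1/(\alpha-\epsilon)$ whenever $\alpha>\epsilon$, and~\eqref{eq:JN} follows
because $\alpha-3\epsilon\leq\alpha-\epsilon$. The product form~\eqref{eq:main}
also covers the case $e=0$, where the ratio is undefined: it shows that
$\hat e=0$ as well.

The condition $\alpha>\epsilon$ makes both minimisers unique. Indeed, for every
$y\neq0$,
\[
\|SB(p_*)y\|_2\geq\|SB(p_0)y\|_2-\delta\|y\|_2
\geq(\alpha-\epsilon)\|B(p_0)y\|_2>0,
\]
so $SB(p_*)$ and $B(p_*)$ have full column rank.

Weighted sampling, as used with leverage scores, needs no separate argument.
Rescaling $S$ does not change $\hat c$, so for any $S\neq0$ we may apply the
theorem to $S/\|S\|_2$. This bounds the ratio by
$\|S\|_2/(\alpha-\epsilon\|S\|_2)$ when the denominator is positive. With
$p_*=p_0$ and $\delta=0$ we recover the DEIM bound $\|S\|_2/\smin(SU(p_0))$,
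the starting point of the earlier proof.

\subsection{Near-optimality: all parameters}
The bounds over $\Omega$ in~\cite[Cor.~5.3]{JN} follow in the same way as
there, and they too lose the factor $3$.

\begin{corollary}\label{cor:all}
Let $Q_X$ and $S$ be as in Theorem~\ref{thm:main}, and suppose that
$\|A(p)-A(q)\|_2\leq L\|p-q\|_2$ for all $p,q\in\Omega$. At the snapshot points
$p_i$, put $\alpha_i=\smin(SU(p_i))$ and $\beta_i=\smin(B(p_i))$, and assume
$\beta_i>0$. Then the residuals $e,\hat e$ at any $p_*\in\Omega$ satisfy
\begin{equation}\label{eq:local}
\Big(\alpha_i-\frac{L\|p_*-p_i\|_2}{\beta_i}\Big)\|\hat e\|_2\leq\|e\|_2
\qquad\mbox{for every }i.
\end{equation}
If every point of $\Omega$ is within distance $h$ of a snapshot point, then
\begin{equation}\label{eq:global}
\Big(\min_i\alpha_i-\frac{Lh}{\min_i\beta_i}\Big)\|\hat e\|_2\leq\|e\|_2 .
\end{equation}
\end{corollary}

{\sc proof}.
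Inequality~\eqref{eq:local} is Theorem~\ref{thm:main} with $p_0=p_i$ and
$\delta=L\|p_*-p_i\|_2$. For an index $i$ with $\|p_*-p_i\|_2\leq h$, the
bracket in~\eqref{eq:local} is at least the bracket in~\eqref{eq:global}.
\hfill$\square$

\section{Example: the constant cannot be lowered}
We show that $\alpha-\epsilon$ in~\eqref{eq:main} cannot be replaced by
$\alpha-K\epsilon$ for any fixed $K<1$, even when $S$ is a subsampling matrix.
Take $n=2$, $r=s=1$, and
\[
A(p)=\begin{bmatrix}\cos p&-\sin p\\ \sin p&\cos p\end{bmatrix},\qquad
Q_X=b(p_*)=\begin{bmatrix}1\\0\end{bmatrix},\qquad
S=\begin{bmatrix}0&1\end{bmatrix},
\]
with $p_0=2t$ and $p_*=t$, where $0<t<\pi/4$. Since
$\|A(p_*)-A(p_0)\|_2=2\sin(t/2)\leq t$, we may take $\delta=t$. Here
$B(p)=[\cos p,\ \sin p]^T$ is a unit vector, so $\epsilon=t$ and
$\alpha=\sin2t>\epsilon$.

The full problem has $c=\cos t$ and $\|e\|_2=\sin t$. The subsampled problem has
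$Sb(p_*)=0$, so $\hat c=0$ and $\|\hat e\|_2=1$. A bound with constant $K$ would
thus assert that
\[
\sin2t-Kt\leq\sin t .
\]
Dividing by $t$ and letting $t\to0$ gives $K\geq1$.

\section{Discussion}
The proof separates the two costs of reusing a subsampling. The first
perpendicular accounts for the change of parameter, and the second for the rows
left unread. We end with two extensions that can be read off from it.

\paragraph{Relative perturbations.}
The hypothesis on $A(p_*)-A(p_0)$ enters only through the inequality
$\|u-d\|_2\leq\epsilon\|u\|_2$ in~\eqref{eq:first}. Since $v=B(p_0)^\dagger u$,
where $\dagger$ denotes the pseudoinverse, Theorem~\ref{thm:main} remains true
with $\epsilon$ replaced by
\[
\epsilon'=\|(B(p_*)-B(p_0))B(p_0)^\dagger\|_2\leq\epsilon .
\]
Thus only the variation of $A(p)$ on the snapshot subspace matters.

\paragraph{Snapshots that are not orthonormal.}
Replacing $Q_X$ by $Q_XR$ with $R$ invertible changes neither $\alpha$, nor
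$\epsilon'$, nor the residuals. The bound with $\epsilon'$ therefore holds, in
exact arithmetic, for any snapshot matrix of full column rank, however ill
conditioned.

\end{document}
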